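# A Short Convergence Proof for Quantal Response Leader-Follower Games with Exponentially Large Action Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a quantal response leader-follower game, the leader's gradient is an expectation over the follower's actions, of which there may be exponentially many. The XOR-Game algorithm of Li, Fink, Wood, Gomes and Xue estimates it with a biased sampler. Their main theorem bounds the error of stochastic gradient descent when the gradient is a difference of two terms, each estimated up to a constant factor. We prove this theorem from one coordinatewise observation and one factorization. The proof gives a smaller bound, allows larger steps, and needs neither sign matching nor a covariance estimate. It also gives the published guarantee for zero-sum games, and the one for distribution matching games when the target is resampled at every step. When one target batch is reused, as in the published pseudocode, we show that the latter guarantee is false and prove a corrected one.

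## KEYWORDS

Leader-follower games; Quantal response; XOR-sampling; Biased gradients

## 1 INTRODUCTION

A leader who commits to a strategy must anticipate how her follower will react. Under quantal response the reaction is random, and computing its distribution can require summing over exponentially many actions. Li et al. [9] avoid this sum by running stochastic gradient descent (SGD) on samples obtained by XOR-sampling [7]. The sampling probabilities are correct only up to a constant factor, so the gradient estimates are biased.

The central result of [9] is its Theorem 3.4, which controls the effect of this bias. Following the analyses of XOR-SGD [6] and XOR-CD [4], its proof carries the constant factor through the descent argument. That takes three lemmas, containing five inner product comparisons and two estimates of mixed moments. It also requires four vectors to agree in sign in every coordinate.

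We show that ***the constant factor can be removed before the descent argument begins***. It yields an additive bound on the bias. The terms of one SGD step then factor into the inner product of the bias with the *next* iterate, and the theorem already assumes a bound on that iterate. None of the three lemmas is needed.

Additive analyses of biased SGD are well established, and we do not claim the technique. Devolder [3] treats biased stochastic oracles, and Honorio [8] treats sampled gradients of log-partition functions. Our one-step inequality is the usual one for gradient methods (compare [2, Lemma 2.3]). The closest result is Theorem 3 of Atchadé, Fort and Moulines [1] on perturbed proximal gradient methods. Taking expectations there gives our Lemma 3.5 with a variance coefficient $\eta$ in place of $\eta(1+\eta L)/2$. We prove the lemma directly, without proximal maps, and use the smaller coefficient for the two games. The recent recursion of Paing and Jacot [10, Lemma 14] pairs the bias with the current iterate. It has an extra squared-bias term and assumes $\eta\le 1/(4L)$, which does not cover the step sizes of [9].

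Our contribution is the reduction of the theorem of [9], with all its constants, to this short computation, together with the correction in Section 4.

## 2 PRELIMINARIES

Norms are Euclidean, and $\mathrm{Var}(X)=\mathbb E\|X-\mathbb EX\|^2$. Vector inequalities are coordinatewise, as are $x^+=\max\{x,0\}$, $x^-=\min\{x,0\}$ and $|x|=x^+-x^-$. A differentiable function $f$ is $L$-smooth if, for all $x,y$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$

### 2.1 Quantal Response Leader-Follower Games

The leader picks $r\in\mathbb R^d$. The follower then takes action $i\in\{1,\dots,N\}$ with probability
$$P_r(i)=\frac{e^{\langle\theta_i,r\rangle+\phi_i}}{Z(r)},\qquad Z(r)=\sum_{j=1}^N e^{\langle\theta_j,r\rangle+\phi_j}.$$
We write $\theta$ for the vector $\theta_i$ of a random action.

*2.1.1 Zero-sum Games.* Up to an additive constant, the leader's loss is $L_0(r)=\log Z(r)$. Its gradient is $\mathbb E_{P_r}\theta$.

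*2.1.2 Distribution Matching Games.* For a target distribution $Q$, the loss is
$$L_{DM}(r)=KL(Q\|P_r)=\log Z(r)-\langle\mathbb E_Q\theta,r\rangle+\text{const}.$$
Its gradient is $\mathbb E_{P_r}\theta-\mathbb E_Q\theta$.

The Hessian of either loss is the covariance matrix of $\theta$ under $P_r$. This matrix is positive semidefinite and has trace $\mathrm{Var}_{P_r}(\theta)$. Both losses are therefore convex, and they are $\sigma^2$-smooth if $\mathrm{Var}_{P_r}(\theta)\le\sigma^2$ for all $r$.

### 2.2 XOR Sampling

We use the same specification of the sampler as [9], which is based on [7]. Given unnormalized weights for a distribution $P$ and an accuracy $1<\delta<\sqrt2$, successful calls return independent draws from a distribution $P'$ with
$$P(i)/\delta\le P'(i)\le\delta P(i)\quad\text{for all } i. \tag{1}$$
The main theorem does not use (1). Only its applications to the two games do.

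### 2.3 Stochastic Gradient Descent

Fix a starting point $r_0$ and a minimizer $r^*$ of the objective, and set
$$r_{t+1}=r_t-\eta g_t,\qquad \overline{r_T}=\frac1T\sum_{t=1}^Tr_t,\qquad D=\|r_0-r^*\|.$$
The symbols $\mathbb E_t$ and $\mathrm{Var}_t$ denote moments conditional on the history before $g_t$ is drawn. Conditioning on $r_t$ alone works equally well in Theorem 3.4 and Lemma 3.5. The moment hypotheses of [9] are conditional too, since they compare an expectation with a function of $r_t$.

Throughout, $R$ is a constant such that
$$\mathbb E\|r_t-r^*\|\le R\qquad(1\le t\le T). \tag{2}$$
This is weaker than the pathwise bound in [9]. If $\max_t\|r_t-r^*\|$ is regarded as a random variable, its expectation can serve as $R$.

## 3 CONVERGENCE OF XOR-GAME

At step $t$, let $k_t$ be the average of $\theta$ over $K$ XOR samples from $P_{r_t}$. XOR-Game$_0$ uses $g_t=k_t$. XOR-Game$_{DM}$ uses $g_t=k_t-l_t$, where $l_t$ is the average of $\theta$ over $S$ XOR samples from $Q$. We call the target batch *fresh* if it is drawn independently at each step, and *reused* if it is drawn once at the start. Algorithm 2 of [9] reuses it.

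Statements 3.1–3.4 are numbered like their counterparts in [9].

**Theorem 3.1.** *(Zero-sum games) Suppose that $\mathrm{Var}_{P_r}(\theta)\le\sigma^2$ and $\|\mathbb E_{P_r}\theta^\pm\|\le G$ for all $r$, and that $0<\eta\le(2-\delta^2)/(\sigma^2\delta)$. Then XOR-Game$_0$ satisfies*
$$\mathbb E L_0(\overline{r_T})-L_0(r^*)\le\frac{D^2}{2\eta T}+2(\delta-1)GR+\frac{\eta\sigma^2}{K}.$$

The three terms are the costs of stopping early, of biased sampling, and of a finite batch. Each is at most the corresponding term of the published bound,
$$\frac{\delta D^2}{2\eta T}+2(\delta^2-1)GR+\frac{\eta(\sigma^2+2G^2)}K+2\eta\delta(\delta^2-1)G^2 .$$

**Definition 3.2.** ([9]) A family of vectors *matches signs* if no coordinate is positive in one member and negative in another.

**Theorem 3.3.** *(Distribution matching games) Suppose that $\theta_1,\dots,\theta_N$ match signs, and that $\mathrm{Var}_P(\theta)\le\sigma^2$ and $\|\mathbb E_P\theta\|\le G$ for $P=Q$ and for every $P=P_r$. Let $0<\eta\le(2-\delta^2)/(\sigma^2\delta)$.*

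*(a) With fresh target batches,*
$$\mathbb E L_{DM}(\overline{r_T})-L_{DM}(r^*)\le\frac{D^2}{2\eta T}+2(\delta-1)GR+\frac{\eta\sigma^2}K+\frac{\eta\sigma^2}S .$$

*(b) With a reused batch, if $\|r_t-r^*\|\le R$ almost surely for $1\le t\le T$, the same bound holds with its last term replaced by $\sigma R\sqrt{\delta/S}$.*

With $M=\min\{K,S\}$, the published bound is
$$\frac{\delta D^2}{2\eta T}+(\delta^2-1)\left[\sqrt2GR+2\eta\Big(\frac{\sigma^2+G^2}M+\delta G^2\Big)\right]+2\eta(\delta^2+1)\frac{\sigma^2+G^2}M. \tag{3}$$
Part (a) implies it, because $2(\delta-1)\le\sqrt2(\delta^2-1)$ and $1/K+1/S\le2/M$. Section 4 shows that (3) can fail for a reused batch.

The main theorem applies to any smooth convex objective.

**Theorem 3.4.** *(Main theorem) Let $f:\mathbb R^d\to\mathbb R$ be convex and $L$-smooth, with $\nabla f=\nabla p-\nabla q$. Let $g_t=k_t-l_t$ and $c\ge1$. Suppose that at every step $\mathrm{Var}_t(k_t)\le\sigma^2$, $\|\mathbb E_tk_t\|\le G$, and*
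$$\tfrac1c[\nabla p(r_t)]^+\le\mathbb E_t[k_t^+]\le c[\nabla p(r_t)]^+,\qquad c[\nabla p(r_t)]^-\le\mathbb E_t[k_t^-]\le\tfrac1c[\nabla p(r_t)]^-. \tag{4}$$
*Suppose the same with $(l_t,q)$ in place of $(k_t,p)$. Then for $0<\eta\le1/L$,*
$$\mathbb Ef(\overline{r_T})-f(r^*)\le\frac{D^2}{2\eta T}+2(c-1)GR+4\eta\sigma^2. \tag{5}$$
*In particular, for $1<c<\sqrt2$ and $0<\eta\le(2-c^2)/(Lc)$, the bound of [9] holds:*
$$\mathbb Ef(\overline{r_T})-f(r^*)\le\frac{cD^2}{2\eta T}+\Big(c-\frac1c\Big)\Big(\sqrt2GR+2\eta(\sigma^2+G^2)\Big)+2\eta\Big(c+\frac1c\Big)\sigma^2. \tag{6}$$

No sign matching is assumed here, and $k_t$ and $l_t$ may be correlated. All three theorems follow from the next lemma.

**Lemma 3.5.** *Let $f$ be convex and $L$-smooth, let $0<\eta\le1/L$, and put $\alpha=\eta(1+\eta L)/2\le\eta$. If $\|\nabla f(r_t)-\mathbb E_tg_t\|\le\beta$ and $\mathrm{Var}_t(g_t)\le V$ at every step, then*
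$$\mathbb Ef(\overline{r_T})-f(r^*)\le\frac{D^2}{2\eta T}+\beta R+\alpha V .$$

*Proof.* Translate so that $r^*=0$ and $f(r^*)=0$. Convexity gives $f(r_t)\le\langle\nabla f(r_t),r_t\rangle$. Insert this in the smoothness inequality for $f(r_{t+1})$ and expand $\|r_t-\eta g_t\|^2$:
$$f(r_{t+1})+\frac{\|r_{t+1}\|^2-\|r_t\|^2}{2\eta}\le\langle\nabla f(r_t),r_t-\eta g_t\rangle-\langle g_t,r_t\rangle+\alpha\|g_t\|^2 .$$
Let $m=\mathbb E_tg_t$. Since $\alpha\,\mathbb E_t\|g_t\|^2\le\eta\|m\|^2+\alpha V$, the conditional mean of the right side is at most
$$\langle\nabla f(r_t)-m,\;r_t-\eta m\rangle+\alpha V\le\beta\,\mathbb E_t\|r_{t+1}\|+\alpha V ,$$
where we used $r_t-\eta m=\mathbb E_tr_{t+1}$. Now take full expectations, which are finite by induction because $f\ge0$. Summing over $0\le t<T$ and using (2) gives $\sum_{t=1}^T\mathbb Ef(r_t)\le D^2/(2\eta)+T(\beta R+\alpha V)$. Divide by $T$ and apply Jensen's inequality. □

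*Proof of Theorem 3.4.* Let $a$ be a coordinate of $\nabla p(r_t)$, and let $b$ be the same coordinate of $\mathbb E_tk_t$. One of $a^+,a^-$ is zero, so adding the two parts of (4) places $b$ between $a/c$ and $ca$. Equivalently, $a$ lies between $b/c$ and $cb$, and so $|a-b|\le(c-1)|b|$. Hence
$$\|\nabla p(r_t)-\mathbb E_tk_t\|\le(c-1)G,$$
and likewise for $q$ and $l_t$. Also $\mathrm{Var}_t(g_t)\le2\mathrm{Var}_t(k_t)+2\mathrm{Var}_t(l_t)\le4\sigma^2$. Lemma 3.5 with $\beta=2(c-1)G$ and $V=4\sigma^2$ gives (5).

For $1<c<\sqrt2$ we have $(2-c^2)/c\le1$, so (5) applies to the step sizes of [9]. It implies (6) because $2(c-1)\le\sqrt2(1+1/c)(c-1)=\sqrt2(c-1/c)$ and $4\le2(c+1/c)$. □

This completes the proof of the main theorem. For the two games, it remains to compute the bias and variance of a batch.

*Proof of Theorems 3.1 and 3.3.* By (1), $|P'(i)-P(i)|\le(\delta-1)P(i)$ and $P'(i)\le\delta P(i)$. So the average $h$ of $\theta$ over $B$ XOR samples from $P$ satisfies
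$$\|\mathbb Eh-\mathbb E_P\theta\|\le(\delta-1)\big\|\mathbb E_P|\theta|\big\|,\qquad \mathrm{Var}(h)\le\frac{\mathbb E_{P'}\|\theta-\mathbb E_P\theta\|^2}B\le\frac{\delta\,\mathrm{Var}_P(\theta)}B. \tag{7}$$
The second estimate is a centered form of one used in [5].

By Section 2.1 we may take $L=\sigma^2$. The step size condition then gives $\eta\le1/L$ and
$$\alpha\delta\le\eta(\delta+2-\delta^2)/2\le\eta .$$
We apply Lemma 3.5, with this bound on $\alpha\delta$, in three cases.

*Zero-sum game.* Here $\|\mathbb E_P|\theta|\|\le\|\mathbb E_P\theta^+\|+\|\mathbb E_P\theta^-\|\le2G$. By (7), we may take $\beta=2(\delta-1)G$ and $V=\delta\sigma^2/K$. This proves Theorem 3.1.

*Fresh target batches.* Sign matching gives $\mathbb E_P|\theta|=|\mathbb E_P\theta|$, so each of the two batches has bias at most $(\delta-1)G$. They are conditionally independent, so we may take $\beta=2(\delta-1)G$ and $V=\delta\sigma^2(1/K+1/S)$. This proves Theorem 3.3(a).

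*Reused target batch.* Condition on the batch, and call its average $l$. The almost sure bound $R$ remains valid. The lemma applies with $\beta=(\delta-1)G+\|l-\mathbb E_Q\theta\|$ and $V=\delta\sigma^2/K$. By (7),
$$\mathbb E\|l-\mathbb E_Q\theta\|\le\|\mathbb El-\mathbb E_Q\theta\|+\sqrt{\mathrm{Var}(l)}\le(\delta-1)G+\sigma\sqrt{\delta/S}.$$
Averaging over the batch proves Theorem 3.3(b). □

## 4 AN EXAMPLE WITH A REUSED BATCH

The sampling error of a reused batch does not average out over the iterations. As a result, the two cases of Theorem 3.3 need different bounds.

**Proposition 4.1.** *There is an instance satisfying all hypotheses of Theorem 3.3(b) on which the expected error exceeds (3).*

*Proof.* Take two actions with $\theta_1=0$, $\theta_2=1$ and $\phi_1=\phi_2=0$, and let $Q$ be uniform. Then $L_{DM}(r)=\log\cosh(r/2)\ge0$ and $r^*=0$. Set $r_0=0$ and $K=S=\eta=1$. Since $|g_t|\le1$, the hypotheses hold with $\sigma^2=1/4$, $G=1$, $R=T$ and any $1<\delta\le1.2$. For each fixed $T$, the bound (3) tends to $5$ as $\delta\downarrow1$.

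First run the algorithm with exact samples. The single target sample is $l\in\{0,1\}$. If $l=1$, the iterate moves from $r$ to $r+1$ with probability $1/(1+e^r)>0$ and otherwise stays at $r$. Thus $r_t\to\infty$ almost surely. By symmetry, $r_t\to-\infty$ if $l=0$. In both cases $L_{DM}(\overline{r_T})\to\infty$. By Fatou's lemma we can fix $T$ with $\mathbb EL_{DM}(\overline{r_T})\ge6$.

The output depends on $T+1$ samples. Under any sampler satisfying (1), each sequence of these samples has at least $\delta^{-(T+1)}$ times its probability under exact sampling. The expected error is therefore at least $6\delta^{-(T+1)}$. This exceeds (3) when $\delta$ is close enough to $1$. □

The example does not contradict Theorem 3.4. Here $\mathbb E_tl_t=l\in\{0,1\}$, which is not within a factor $\delta$ of $\mathbb E_Q\theta=1/2$, so hypothesis (4) fails for $l_t$.

## 5 CONCLUSION

The main theorem behind XOR-Game follows from an additive bound on the bias and one factorization of an SGD step. This argument improves the bound and removes the sign condition and the restriction $c<\sqrt2$. It also recovers the guarantees for zero-sum games and for distribution matching with fresh target samples. With a reused target batch the published guarantee fails, and Theorem 3.3(b) replaces it.
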